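# A Short Proof of the Error Bound for Robust Multi-task Learning on Gaussian Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tian, Weng, Xia and Feng proposed a penalized EM algorithm for learning many Gaussian mixtures at once. Their main theorem bounds its estimation error when the similarity between tasks is unknown and some tasks are arbitrary outliers. Their proof combines population contraction, uniform empirical process bounds, a sequence of shrinking localization radii, and an external theorem on the penalty. We give a short, self-contained proof that uses none of these. A convex majorant of logistic increments reduces all randomness to finitely many sample averages, which Bernstein's inequality controls. The penalty is handled by noting that its center is a weighted geometric median. One recursion then covers every similarity level and every iteration. The proof also removes the lower bounds on the initial penalty and on its decay factor. Read literally, the original statement needs three qualifications, all tacit in its proof. We state them and show by counterexamples that none can be deleted.

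*Keywords: Multi-task learning, Gaussian mixture models, EM algorithm, robustness, geometric median*

## 1 Introduction

### 1.1 Gaussian mixture models (GMMs)

The EM algorithm is the standard way to fit a Gaussian mixture. Finite-sample analyses usually follow Balakrishnan et al. (2017): the population update contracts near the truth, and the sample update is uniformly close to it. See Cai et al. (2019) and Bing et al. (2025) for further developments. With $n$ observations in dimension $p$, the uniform comparison costs $\sqrt{p/n}$ for every parameter, including scalar ones. This is harmless for one task, but it hides the benefit of pooling many tasks.

One remedy is to localize, that is, to repeat the comparison on smaller and smaller balls (Dwivedi et al., 2020). Another is to show that the sample update itself contracts, so that noise is measured only at the true parameter. Wu et al. (2016) developed this second viewpoint for a single task, and related multiplicative error bounds appear in Kwon and Caramanis (2020) and Wu and Zhou (2021). We follow the second route.

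### 1.2 Multi-task learning

Duan and Wang (2023) shrink task parameters toward a common center with an unsquared Euclidean penalty. Using infimal convolutions, they show that this adapts to unknown similarity and tolerates outlier tasks. Tian, Weng, Xia and Feng (2022), henceforth TWXF, place this penalty inside EM. Their analysis rests on localization, as does the analysis of a gradient variant by Tian et al. (2024). Recent work on contaminated tasks studies other estimators or models (Kim, 2026; Liu and Weng, 2026; Tian et al., 2026). We know of no other proof of the main theorem of TWXF, their Theorem 1.

That proof needs a population contraction lemma, four concentration lemmas, and the deterministic theory of Duan and Wang. Three of the concentration lemmas are uniform bounds obtained by symmetrization and Rademacher contraction. The argument then splits according to the similarity level. The harder case has two stages and uses about $\log K$ events with shrinking radii, where $K$ is the number of tasks.

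### 1.3 Our contributions and paper structure

(i) We prove contraction of the sample E-step by convexity (Lemma 1). This replaces the population analysis, the empirical process theory and the localization.

(ii) We analyze the aggregation step directly, with no case distinction on the similarity level (Lemma 4). The form of the bound is due to Duan and Wang (2023). Our proof uses the optimality conditions and the classical robustness argument for the geometric median (Lopuhaä and Rousseeuw, 1991; see also Minsker, 2015).

(iii) We treat the error inherited from the previous iteration as extra heterogeneity between tasks. The penalty then has to dominate only a noise vector that is the same in every iteration, so it need not start large.

(iv) We identify the qualifications that the original statement needs (Proposition 1).

Section 2 gives the setting and the results, and Section 3 discusses their scope. All proofs are in Section S.1.

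We write $\|\cdot\|$ for the Euclidean or spectral norm, $[K]=\{1,\dots,K\}$, and $\wedge,\vee$ for minimum and maximum. The logistic function is $\sigma(x)=1/(1+\exp(-x))$, and logit is its inverse.

## 2 Multi-task Learning

### 2.1 Problem setting

There are $K\ge2$ tasks, and task $k$ has $n_k$ observations in $\mathbb R^p$. An unknown set $S\subseteq[K]$ satisfies $|S|\ge(1-\epsilon)K$ with $\epsilon<1/3$. Data outside $S$ are arbitrary. Observations from tasks in $S$ are independent, and those of task $k$ have law
$$(1-w_k^*)\,\mathcal N(\mu_{k1}^*,\Sigma_k^*)+w_k^*\,\mathcal N(\mu_{k2}^*,\Sigma_k^*).$$
Here $\|\mu_{kj}^*\|\le M$, $w_k^*\in(c_w,1-c_w)$, and the eigenvalues of $\Sigma_k^*$ lie in $[c_\Sigma^{-1},c_\Sigma]$. Put
$$\beta_k^*=(\Sigma_k^*)^{-1}(\mu_{k2}^*-\mu_{k1}^*),\qquad \delta_k^*=\tfrac12\beta_k^{*\top}(\mu_{k1}^*+\mu_{k2}^*),\qquad \theta_k^*=(w_k^*,\beta_k^*,\delta_k^*).$$
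The tasks in $S$ are similar in the sense that some $\beta_0$ satisfies $\max_{k\in S}\|\beta_k^*-\beta_0\|\le h$, with $h$ unknown. We also set
$$\Delta_k^2=\beta_k^{*\top}\Sigma_k^*\beta_k^*,\quad \Delta=\min_{k\in S}\Delta_k,\quad n_S=\sum_{k\in S}n_k,\quad N=\max_{k\in[K]}n_k,\quad L=p+\log K.$$

### 2.2 Method

For $\theta=(w,\beta,\delta)$, let $\gamma_\theta(z)=\sigma(\beta^\top z-\delta+\operatorname{logit}w)$. When one task is under discussion, we may drop its index, and $P_n$ denotes the average over its sample.

**Algorithm 1 (MTL-GMM of TWXF).** The inputs are $\lambda^{[0]}\ge0$, $C_\lambda>0$, $\kappa\in(0,1)$, and initial values $(\hat w,\hat\beta,\hat\mu_1,\hat\mu_2)$ for each task, with $\hat w\in(0,1)$. At every round, including round $0$, we set $\hat\delta=\frac12\hat\beta^\top(\hat\mu_1+\hat\mu_2)$ and $\hat\theta=(\hat w,\hat\beta,\hat\delta)$. Round $t=1,\dots,T$ has three steps.

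1. Set $\lambda^{[t]}=\kappa\lambda^{[t-1]}+C_\lambda\sqrt L$.

2. For each task, take $\theta=\hat\theta^{[t-1]}$, $\gamma_2=\gamma_\theta$ and $\gamma_1=1-\gamma_\theta$. Compute
$$\hat w_j=P_n\gamma_j,\qquad \hat w_j\hat\mu_j=P_n(\gamma_jz),\qquad \hat\Sigma=P_n(zz^\top)-\sum_{j=1}^2\hat w_j\hat\mu_j\hat\mu_j^\top,\tag{1}$$
and put $\hat w=\hat w_2$. Equivalently, $\hat\Sigma=\sum_jP_n[\gamma_j(z-\hat\mu_j)(z-\hat\mu_j)^\top]$.

3. With $f_k(\beta)=\frac12\beta^\top\hat\Sigma_k\beta-\beta^\top(\hat\mu_{k2}-\hat\mu_{k1})$ and $\lambda=\lambda^{[t]}$, take any
$$(\hat\beta_1,\dots,\hat\beta_K,\bar\beta)\in\operatorname*{arg\,min}_{\beta_1,\dots,\beta_K,\beta}\ \sum_{k=1}^K\big\{n_kf_k(\beta_k)+\lambda\sqrt{n_k}\,\|\beta_k-\beta\|\big\}.\tag{2}$$

### 2.3 Theory

The first assumption is that of TWXF.

**Assumption 1.**

(i) $n_S\ge C_1|S|N$, where $C_1\in(0,1]$.

(ii) $\min_{k\in S}n_k\ge C_2L$.

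(iii) Possibly after exchanging the two true labels in all tasks at once, every $k\in S$ satisfies
$$\|\hat\beta_k^{[0]}-\beta_k^*\|\vee\max_j\|\hat\mu_{kj}^{[0]}-\mu_{kj}^*\|\le C_3\Delta,\qquad|\hat w_k^{[0]}-w_k^*|\le c_w/2.$$

(iv) $\Delta\ge C_4$.

We fix the labeling in (iii) and measure error by
$$d(\theta,\theta^*)=|w-w^*|\vee\|\beta-\beta^*\|\vee|\delta-\delta^*|.$$
TWXF minimize their errors over labelings, which can only make them smaller.

For $I\subseteq[K]$, let $W_I=\sum_{k\in I}\sqrt{n_k}$ be the total weight of $I$ in the penalty. The bias that a penalty level $\lambda$ can cause in task $k$ is described by
$$B_k(\lambda)=h\wedge\frac{\lambda}{\sqrt{n_k}}+\frac{\epsilon\lambda}{\sqrt N}.$$

**Assumption 2.**

(i) For some $\eta\in(0,1/2]$, either $W_{S^c}\le(1-\eta)W_S$ or $\min_{k\in S}n_k\ge\eta N$.

(ii) $\max_{k\in S}B_k(\lambda^{[0]})\le C_5\Delta$.

Let $\Gamma=2+M+c_\Sigma+c_w^{-1}+C_1^{-1}+\eta^{-1}$, $\Lambda=C_\lambda/(1-\kappa)$ and $\kappa'=\kappa\vee\frac12$. The iteration error is
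$$\tau_k(T)=(\kappa')^T+B_k\big((\kappa')^T\lambda^{[0]}\big)\le\Big(1+\frac{2\lambda^{[0]}}{\sqrt{n_k}}\Big)(\kappa')^T.$$

**Theorem 1** (Estimation error). *There are an absolute constant $C$ and a constant $C_5>0$ depending only on $(c_\Sigma,C_1,\eta)$ with the following property. Let $C_\lambda\ge\Gamma^C$, and let Assumptions 1 and 2 hold with*
$$C_2\ge\Gamma^C\Lambda^2,\qquad C_3\le\frac1{120\sqrt{c_\Sigma}},\qquad C_4\ge C\sqrt{\log\Gamma}.$$
*Then, with probability at least $1-K^{-1}$, for all outlier data, all $k\in S$ and all $T\ge1$,*
$$d(\hat\theta_k^{[T]},\theta_k^*)\le\Gamma^C\Lambda\left\{\sqrt{\frac p{n_S}}+\sqrt{\frac{\log K}{n_k}}+h\wedge\sqrt{\frac{L}{n_k}}+\epsilon\sqrt{\frac{L}{N}}+\tau_k(T)\right\},\tag{3}$$
$$\max_j\|\hat\mu_{kj}^{[T]}-\mu_{kj}^*\|\vee\|\hat\Sigma_k^{[T]}-\Sigma_k^*\|\le\Gamma^C\Lambda\left\{\sqrt{\frac L{n_k}}+\tau_k(T)\right\}.\tag{4}$$

The clustering guarantee, Theorem 2 of TWXF, follows.

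**Corollary 1** (Excess mis-clustering error). *On the same event, consider the rule that assigns $z$ to cluster 2 when $\gamma_{\hat\theta_k^{[T]}}(z)>1/2$. Its mis-clustering error exceeds the Bayes error by at most a constant times the square of the right side of (3).*

**Remark 1.** TWXF leave their constants unspecified. Their contraction lemma requires $\Delta$ to be at least of order $\log(c_\Sigma M/c_w)$, and it uses a basin whose radius is a small multiple of $\Delta/\sqrt{c_\Sigma}$. Our requirements are of the same kind. Slow growth of $C_4$ in $M$ matters, because $\Delta\le2M\sqrt{c_\Sigma}$.

### 2.4 Comparison with the original statement

TWXF state (3) and (4) with $T^2(\kappa')^T$, for some $\kappa'<1$, in place of $\tau_k(T)$. They require $\lambda^{[0]}$ to be at least of order $\sqrt N$ and $\kappa$ to exceed a threshold. We need neither requirement. They do not state Assumption 2, but the differences cannot be avoided.

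**Proposition 1.** *Theorem 1 becomes false under each of the following changes:*

*(a) deleting Assumption 2(ii);*

*(b) replacing $\tau_k(T)$ by $T^2q^T$ for a constant $q<1$;*

*(c) deleting Assumption 2(i).*

*The counterexamples obey the tuning conditions of TWXF and start from the true parameters. They allow arbitrarily large $K$, $\Delta$ and $\min_kn_k/L$.*

All three qualifications are tacit in the original proof. Its aggregation lemma has a hypothesis that implies $W_{S^c}\le W_S/2$. Its contraction lemma needs the iterates to stay in the basin, which is what Assumption 2(ii) ensures. Its first case passes to iteration counts of order at least $\log(\max_{k\in S}n_k/\min_{k\in S}n_k)$.

Theorem 1 gives the bounds in their original form in the following situations.

- Suppose the sample sizes are comparable and $\lambda^{[0]}$ is any fixed multiple of $\sqrt N$. Then Assumption 2 only asks that $C_4$ be large enough, and $\tau_k(T)=O((\kappa')^T)$ for every $T$.
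- For general sample sizes and $\lambda^{[0]}=O(\sqrt N)$, we have $\tau_k(T)=O((\kappa')^{T/2})$ once $T\ge\log(N/n_k)/\log(1/\kappa')$. As TWXF assert, the iteration error is negligible after $O(\log N)$ rounds.
- If $\lambda^{[0]}=0$, then Assumption 2(ii) is automatic and $\tau_k(T)=(\kappa')^T$, whatever the sample sizes and $h$.

Assumption 2(i) is also automatic when $C_1>1/2$ or $\epsilon\le C_1/3$, by (S.6) below.

## 3 Discussions

The event in Theorem 1 depends only on the data in $S$. The initial values and the outlier tasks may therefore depend on those data in any way. The theorem also covers the constant schedule $\lambda^{[t]}\equiv\Lambda\sqrt L$. A large initial penalty is thus unnecessary, and Proposition 1(a) shows that it can be harmful.

We have treated the binary multi-task upper bounds. We have not revisited the minimax lower bounds, the alignment procedures, or the multi-cluster and transfer learning extensions of TWXF.

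---

# Supplementary Materials

## S.1 Proofs

We write $x\lesssim y$ if $x\le\Gamma^ay$ for an absolute exponent $a$ that does not depend on the constant $C$ of Theorem 1. Set
$$r=\frac{\Delta}{40\sqrt{c_\Sigma}},\qquad \rho^2=\exp(-\Delta^2/32)+C_2^{-1/2}.$$
Taking $C$ large makes $\rho$ smaller than any prescribed power of $1/\Gamma$. This is what "$\rho$ is small" means below. We may also assume $\Delta\ge12$ and $C_2\ge6$. The quantities $r$, $1/r$, $\Delta_k$ and $\|\beta_k^*\|$ are all $\lesssim1$, and $\sqrt{L/n_k}\le\rho^2\le\rho$ for $k\in S$.

We use two textbook facts (Vershynin, 2018, Theorem 2.8.1 and Corollary 4.2.13).

- **Bernstein's inequality.** Let $X_1,\dots,X_n$ be independent with sub-exponential norms at most $a$, and let $0<x\le n$. With probability at least $1-2\exp(-x)$, the quantity $|n^{-1}\sum_i(X_i-\mathbb EX_i)|$ is at most an absolute constant times $a\sqrt{x/n}$.
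- **Nets.** The unit sphere of $\mathbb R^p$ has a $1/2$-net with at most $5^p$ points.

Let $\mathcal U$ be such a net multiplied by 2. Then $\|y\|\le\max_{x\in\mathcal U}x^\top y$ for every $y$, so the convex hull of $\mathcal U$ contains the unit ball.

### S.1.1 Proof of Theorem 1

#### S.1.1.1 Lemmas

Fix $k\in S$, and let $P$ denote expectation under its mixture. With $m^*=(\mu_1^*+\mu_2^*)/2$, we can write
$$\gamma_\theta(z)=\sigma\big(\beta^\top(z-m^*)+b(\theta)\big),\qquad b(\theta)=\beta^\top m^*-\delta+\operatorname{logit}w.$$
We track the error
$$e(\theta)=\|\beta-\beta^*\|\vee\frac{|b(\theta)-b(\theta^*)|}{\sqrt{c_\Sigma}\,\Delta_k},\qquad\text{where } b(\theta^*)=\operatorname{logit}w^*.$$

**Lemma 1** (E-step). *There is a non-random family $\mathcal G$ of at most $2\cdot5^p$ functions such that, for every sample and every $\theta$ with $e(\theta)\le r$,*
$$P_n(\gamma_\theta-\gamma_{\theta^*})^2\le\frac{e(\theta)^2}{r^2}\max_{g\in\mathcal G}P_ng.$$
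*Each $g\in\mathcal G$ has sub-exponential norm $\lesssim1$ and satisfies $Pg\le13\exp(-\Delta^2/32)$.*

Let $\gamma_2^*=\gamma_{\theta^*}=1-\gamma_1^*$ and $w_2^*=w^*=1-w_1^*$. Since the $\gamma_j^*$ are the true posterior probabilities, the true parameters satisfy (1) with $(P,\gamma_j^*)$ in place of $(P_n,\gamma_j)$. By (1),
$$\nabla f(\beta^*)=P_n\Big[z\Big(z^\top\beta^*-\sum_j\hat s_j\gamma_j\Big)\Big],\qquad \hat s_j=\hat\mu_j^\top\beta^*+\frac{(-1)^j}{\hat w_j}.\tag{S.1}$$
Define the noise vector by inserting true values in this formula:
$$\xi=P_n\Big[z\Big(z^\top\beta^*-\sum_js_j^*\gamma_j^*\Big)\Big],\qquad s_j^*=\mu_j^{*\top}\beta^*+\frac{(-1)^j}{w_j^*}.$$
It does not depend on the iteration, and its mean is $\Sigma^*\beta^*-(\mu_2^*-\mu_1^*)=0$. Put $\bar\xi=\sum_{k\in S}n_k\xi_k/n_S$.

**Lemma 2** (Concentration). *There is an event $\mathcal E$ of probability at least $1-K^{-1}$ on which the following hold for all $k\in S$ and $j=1,2$:*

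*(i) $|(P_n-P)\gamma_j^*|+|(P_n-P)(\gamma_j^*z^\top\beta^*)|\lesssim\sqrt{\log K/n_k}$;*

*(ii) $\|(P_n-P)(\gamma_j^*z)\|+\|(P_n-P)(zz^\top)\|+\max_{g\in\mathcal G}|(P_n-P)g|\lesssim\sqrt{L/n_k}$;*

*(iii) $\|\xi_k\|\lesssim\sqrt{L/n_k}$ and $\|\bar\xi\|\lesssim\sqrt{L/n_S}$.*

The rest of the argument is deterministic.

**Lemma 3** (Local update). *On $\mathcal E$, apply (1) to a task $k\in S$ with any $\theta$ satisfying $e(\theta)\le r$. Put*
$$\alpha=\rho\,e(\theta)+\sqrt{\log K/n_k},\qquad \alpha'=\rho\,e(\theta)+\sqrt{L/n_k}.$$

*(i) We have $\max_j\|\hat\mu_j-\mu_j^*\|\vee\|\hat\Sigma-\Sigma^*\|\lesssim\alpha'$, and the eigenvalues of $\hat\Sigma$ lie in $[(2c_\Sigma)^{-1},2c_\Sigma]$.*

*(ii) We have $\nabla f(\beta)=\hat\Sigma(\beta-\tilde\beta)+\xi$ for a point $\tilde\beta$ with $\|\tilde\beta-\beta^*\|\lesssim\alpha$.*

*(iii) For any $\hat\beta$, the resulting $\hat\theta$ satisfies $e(\hat\theta)-\|\hat\beta-\beta^*\|\lesssim\alpha$ and $d(\hat\theta,\theta^*)\lesssim e(\hat\theta)+\alpha$.*

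For numbers $(a_k)_{k\in S}$, write $\langle a\rangle=(\sum_{k\in S}n_ka_k^2/n_S)^{1/2}$.

**Lemma 4** (Aggregation). *Let Assumptions 1(i) and 2(i) hold, let $\lambda>0$, and let all $f_k$ be convex and differentiable. For $k\in S$, suppose that*
$$\nabla f_k(\beta)=H_k(\beta-\tilde\beta_k)+\xi_k,\qquad\|\xi_k\|\le\lambda/\sqrt{n_k},\qquad\|\tilde\beta_k-\beta_k^*\|\le a_k,$$
*where $H_k$ is symmetric with eigenvalues in $[(2c_\Sigma)^{-1},2c_\Sigma]$. Then every minimizer in (2) satisfies*
$$\|\hat\beta_k-\beta_k^*\|\le D\big\{B_k(\lambda)+\|\bar\xi\|+a_k+\langle a\rangle\big\},\qquad k\in S,$$
*where $D\lesssim1$ depends only on $(c_\Sigma,C_1,\eta)$.*

#### S.1.1.2 Main proof of Theorem 1

Work on $\mathcal E$ and take $C_5=1/(160D\sqrt{c_\Sigma})$. Write $e_k^{[t]}=e(\hat\theta_k^{[t]})$ and $\zeta_k=\sqrt{p/n_S}+\sqrt{\log K/n_k}$. Since $\lambda^{[t]}\le(\kappa')^t\lambda^{[0]}+\Lambda\sqrt L$ and $\Lambda\ge1$,
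$$B_k(\lambda^{[t]})\le B_k\big((\kappa')^t\lambda^{[0]}\big)+\Lambda B_k(\sqrt L).\tag{S.2}$$

*The recursion.* Suppose that $e_k^{[t-1]}\le r$ for all $k\in S$. Since $C_\lambda$ is large, Lemma 2(iii) gives $\|\xi_k\|\le\lambda^{[t]}/\sqrt{n_k}$. By Lemma 3(i) and (ii), Lemma 4 applies with $a_k\lesssim\rho e_k^{[t-1]}+\sqrt{\log K/n_k}$. We have $\|\bar\xi\|\lesssim\zeta_k$, and Assumption 1(i) gives
$$\langle a\rangle\lesssim\rho\langle e^{[t-1]}\rangle+\sqrt{|S|\log K/n_S}\lesssim\rho\langle e^{[t-1]}\rangle+\zeta_k.$$
Lemma 3(iii) now yields, for a fixed $A$ with $1\le A\lesssim1$,
$$e_k^{[t]}\le DB_k(\lambda^{[t]})+A\zeta_k+A\rho\big(e_k^{[t-1]}+\langle e^{[t-1]}\rangle\big).\tag{S.3}$$

*The iterates stay in the basin.* At round 0, the errors in $\beta$ and in the means are at most $r/3$. Also $\|\hat\beta_k^{[0]}\|\le2\sqrt{c_\Sigma}\Delta_k$ and $|\operatorname{logit}\hat w_k^{[0]}-\operatorname{logit}w_k^*|\le\log3$. Hence
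$$e_k^{[0]}\le\frac{2r}3+\frac{\log3}{\sqrt{c_\Sigma}\,\Delta}\le r.$$
By (S.2) and Assumption 2(ii),
$$DB_k(\lambda^{[t]})\le D\big(C_5\Delta+2\Lambda/\sqrt{C_2}\big)\le2DC_5\Delta=r/2.$$
The other terms of (S.3) total at most $2A\rho(1+r)\le r/2$, because $\rho$ is small. By induction, $e_k^{[t]}\le r$ and (S.3) hold for all $t\ge1$.

*The rate.* Let $R_k^{[t]}=\zeta_k+B_k(\sqrt L)+\tau_k(t)$, which is the expression in braces in (3). Comparing term by term shows that $R_k^{[t-1]}\le2R_k^{[t]}$ and $\sqrt{n_l}\,R_l^{[t]}\le\sqrt N R_k^{[t]}$ for all $k,l\in S$. The second inequality and Assumption 1(i) give $\langle R^{[t]}\rangle\le R_k^{[t]}/\sqrt{C_1}$.

We claim that $e_k^{[t]}\le A'R_k^{[t]}$, where $A'=r+2(D\Lambda+A)$. This holds at $t=0$ because $R_k^{[0]}\ge1$. If it holds at $t-1$, then by (S.2) the right side of (S.3) is at most
$$\big(D\Lambda+A+4A\rho A'/\sqrt{C_1}\big)R_k^{[t]}\le A'R_k^{[t]},$$
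because $\rho$ is small. This proves the claim.

Since $A'\lesssim\Lambda$, Lemma 3(iii) at round $T$ gives (3). Lemma 3(i) gives (4), because $R_k^{[T]}\le4\sqrt{L/n_k}+\tau_k(T)$. ∎

#### S.1.1.3 Proofs of lemmas

**Proof of Lemma 1.** Since $\sigma'(x)\le\exp(-|x|)$,
$$|\sigma(a+u)-\sigma(a)|\le\Psi_a(u):=\int_0^{|u|}\big(1\wedge\exp(t-|a|)\big)\,dt.$$
The integrand is nonnegative and nondecreasing, so $\Psi_a$ is convex. As $\Psi_a(0)=0$, we have $\Psi_a(qu)\le q\Psi_a(u)$ for $q\in[0,1]$.

Let $\ell(z)=\operatorname{logit}\gamma_{\theta^*}(z)$, and define
$$v_{x,s}(z)=r\big\{x^\top(z-m^*)+s\sqrt{c_\Sigma}\Delta_k\big\},\qquad g_{x,s}(z)=\Psi_{\ell(z)}\big(v_{x,s}(z)\big)^2.$$
By the definition of $e(\theta)$, we have $\operatorname{logit}\gamma_\theta=\ell+(e(\theta)/r)v_{x,s}$ for some $\|x\|\le1$ and $|s|\le1$. Therefore
$$P_n(\gamma_\theta-\gamma_{\theta^*})^2\le(e(\theta)/r)^2P_ng_{x,s}.$$
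The map $(x,s)\mapsto P_ng_{x,s}$ is convex, and $(x,s)$ lies in the convex hull of $\mathcal U\times\{\pm1\}$. The first assertion thus holds with $\mathcal G=\{g_{x,s}:x\in\mathcal U,\ s=\pm1\}$.

Fix such a pair $(x,s)$. Since $\|x\|=2$ and $\|\mu_2^*-\mu_1^*\|\le\sqrt{c_\Sigma}\Delta_k$, there is a standard normal variable $G$ with
$$|v|\le\Delta_k(\Delta_k+|G|)/20.$$
As $g\le v^2$, this bounds the sub-exponential norm of $g$. It also gives $P\exp|v|\le2\exp(\Delta_k^2/16)$.

Let $\phi_1,\phi_2$ be the component densities, so that $\exp\ell=w_2^*\phi_2/(w_1^*\phi_1)$. The usual Bhattacharyya calculation gives
$$P\exp(-|\ell|/2)\le\int w_1^*\phi_1\exp(\ell/2)+\int w_2^*\phi_2\exp(-\ell/2)=2\sqrt{w_1^*w_2^*}\int\sqrt{\phi_1\phi_2}\le\exp(-\Delta_k^2/8).$$
Finally, $1\wedge\exp(2y)\le\exp(y/4)$ for all real $y$, and $v^2\le9\exp(|v|/4)$. Hence
$$g\le v^2\big(1\wedge\exp(2|v|-2|\ell|)\big)\le9\exp(|v|/2)\exp(-|\ell|/4).$$
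By Cauchy–Schwarz, $Pg\le9\sqrt2\exp(-\Delta_k^2/32)$. ∎

**Proof of Lemma 2.** Bound vector norms by $\max_{x\in\mathcal U}x^\top y$ and matrix norms by $\max_{x,x'\in\mathcal U}x^\top Yx'$. Part (i) involves at most $4K$ scalar averages. Part (ii) and $\bar\xi$ together involve at most $2K\cdot25^p$. Each is a centered average of independent variables with sub-exponential norms $\lesssim1$. For $\bar\xi$, the average runs over all $n_S$ observations.

Apply Bernstein's inequality at level $6\log K$ to the first group and at level $6L$ to the second. The total failure probability is at most
$$8K^{-5}+4K^{-5}\,25^p\exp(-6p)\le K^{-1}.$$
The bound on $\xi_k$ follows from (ii), because $\xi=(P_n-P)(zz^\top)\beta^*-\sum_js_j^*(P_n-P)(\gamma_j^*z)$. ∎

**Proof of Lemma 3.** Lemmas 1 and 2 give $P_n(\gamma_j-\gamma_j^*)^2\lesssim\rho^2e(\theta)^2$ and $\|P_n(zz^\top)\|\lesssim1$. By Cauchy–Schwarz,
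$$|P_n(\gamma_j-\gamma_j^*)|+\|P_n[(\gamma_j-\gamma_j^*)z]\|\lesssim\rho\,e(\theta).\tag{S.4}$$
Put $y_j=\hat w_j\hat\mu_j-w_j^*\mu_j^*$. Combining (S.4) with Lemma 2 gives
$$|\hat w_j-w_j^*|+|\beta^{*\top}y_j|\lesssim\alpha,\qquad \|y_j\|\lesssim\alpha'.$$
Since $\alpha\le\alpha'\lesssim\rho$ is small, $\hat w_j\ge c_w/2$. The identity $\hat w_j(\hat\mu_j-\mu_j^*)=y_j-(\hat w_j-w_j^*)\mu_j^*$ then gives
$$|\hat w_j-w_j^*|+|\beta^{*\top}(\hat\mu_j-\mu_j^*)|\lesssim\alpha,\qquad\|\hat\mu_j-\mu_j^*\|\lesssim\alpha'.\tag{S.5}$$

(i) Insert (S.5) and Lemma 2(ii) in the formula (1) for $\hat\Sigma$. The eigenvalue bounds follow because $\alpha'$ is small.

(ii) By (S.5), $|\hat s_j-s_j^*|\lesssim\alpha$. By (S.1) and (S.4),
$$\|\nabla f(\beta^*)-\xi\|=\Big\|\sum_j\big\{(\hat s_j-s_j^*)\hat w_j\hat\mu_j+s_j^*P_n[(\gamma_j-\gamma_j^*)z]\big\}\Big\|\lesssim\alpha.$$
Take $\tilde\beta=\beta^*-\hat\Sigma^{-1}(\nabla f(\beta^*)-\xi)$.

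(iii) With $\hat m=(\hat\mu_1+\hat\mu_2)/2$,
$$b(\hat\theta)-b(\theta^*)=(\hat\beta-\beta^*)^\top(m^*-\hat m)+\beta^{*\top}(m^*-\hat m)+\operatorname{logit}\hat w-\operatorname{logit}w^*,$$
$$\hat\delta-\delta^*=(\hat\beta-\beta^*)^\top\hat m+\beta^{*\top}(\hat m-m^*).$$
Both claims follow from (S.5) and $\|\hat m-m^*\|\le1\le\sqrt{c_\Sigma}\Delta_k$. ∎

**Proof of Lemma 4.** Assumption 1(i) and $|S|\ge2K/3$ imply
$$W_S\ge\frac{n_S}{\sqrt N}\ge\sqrt{C_1|S|n_S},\qquad W_{S^c}\le\epsilon K\sqrt N\le\frac{3\epsilon}{2C_1}\cdot\frac{n_S}{\sqrt N}.\tag{S.6}$$
The optimality conditions of (2) provide subgradients $u_k$ of the norm at $\hat\beta_k-\bar\beta$ such that
$$\nabla f_k(\hat\beta_k)=-\frac{\lambda u_k}{\sqrt{n_k}},\qquad\sum_{k=1}^K\sqrt{n_k}\,u_k=0.\tag{S.7}$$
Here $\|u_k\|\le1$ and $u_k^\top(\hat\beta_k-\bar\beta)=\|\hat\beta_k-\bar\beta\|$.

Put $c=2c_\Sigma$ and $x_k=\hat\beta_k-\tilde\beta_k$ for $k\in S$. Then $H_kx_k=-\xi_k-\lambda u_k/\sqrt{n_k}$, which gives three inequalities:
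$$\|x_k\|\le\frac{2c\lambda}{\sqrt{n_k}},\qquad x_k^\top H_k(\hat\beta_k-\bar\beta)\le0,\qquad\Big\|\sum_{k\in S}\frac{n_k}{n_S}H_kx_k\Big\|\le F:=\|\bar\xi\|+\frac{3\epsilon\lambda}{2C_1\sqrt N}.\tag{S.8}$$
If $W_{S^c}>(1-\eta)W_S$, then $\epsilon>C_1/3$ by (S.6), and $n_k\ge\eta N$ by Assumption 2(i). The first inequality in (S.8) then proves the lemma. We may therefore assume $W_{S^c}\le(1-\eta)W_S$.

Let $X=\langle\|x\|\rangle$, $V=\|\bar\beta-\beta_0\|$ and $\bar h=h+\langle a\rangle$. The second inequality in (S.8) implies
$$\|x_k\|^2/c\le x_k^\top H_kx_k\le x_k^\top H_k(\bar\beta-\beta_0)+x_k^\top H_k(\beta_0-\tilde\beta_k).$$
We use this once for each task and once averaged with weights $n_k/n_S$:
$$\|x_k\|\le c^2(V+h+a_k),\qquad X^2\le cFV+c^2\bar hX.\tag{S.9}$$

Next, $\bar\beta$ minimizes $\beta\mapsto\sum_k\sqrt{n_k}\|\hat\beta_k-\beta\|$. The difference $\|\hat\beta_k-\bar\beta\|-\|\hat\beta_k-\beta_0\|$ is at least $V-2\|\hat\beta_k-\beta_0\|$, and it is also at least $-V$. Use the first bound on $S$ and the second on $S^c$. The weighted sum of the differences is nonpositive, so
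$$(W_S-W_{S^c})V\le2\sum_{k\in S}\sqrt{n_k}\,\|\hat\beta_k-\beta_0\|.\tag{S.10}$$
By Cauchy–Schwarz, the right side is at most $2\sqrt{|S|n_S}\,(X+\bar h)$. With (S.6), this gives $V\le D_1(X+\bar h)$, where $D_1=2/(\eta\sqrt{C_1})$.

Substituting in (S.9) gives $X^2\le(cD_1F+c^2\bar h)(X+\bar h)$, and hence $X\le cD_1F+(c^2+1)\bar h$. This bounds $V$, and then (S.9) yields
$$\|x_k\|\le D_2\big(F+h+a_k+\langle a\rangle\big),$$
where $D_2$ is a polynomial in $c$ and $D_1$. By the first inequality in (S.8), we may replace $h$ by $h\wedge(\lambda/\sqrt{n_k})$ after enlarging $D_2$. Finally, $\|\hat\beta_k-\beta_k^*\|\le\|x_k\|+a_k$. ∎

### S.1.2 Proof of Corollary 1

Condition on the training data. Write $\ell+u$ for the fitted log-odds and $e=e_k^{[T]}$. The fitted rule and the Bayes rule can disagree only where $|\ell|\le|u|$. Since $|2\sigma(\ell)-1|\le|\ell|$, the excess error is at most $\mathbb E[|\ell|\mathbf 1\{|\ell|\le|u|\}]$.

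Given the label of the new observation, $(\ell,u)$ is Gaussian with $\operatorname{Var}\ell=\Delta_k^2\ge1$ and $\mathbb Eu^2\lesssim e^2$. Write $u=q\ell+u'$ with $u'$ independent of $\ell$. Then $|q|\lesssim e$ and $\mathbb E(u')^2\lesssim e^2$.

If $|q|>1/2$, then $1\lesssim e^2$ and the claim is trivial. Otherwise $|\ell|\le|u|$ implies $|\ell|\le2|u'|$. The density of $\ell$ is at most 1, so the expectation is at most $4\mathbb E(u')^2\lesssim e^2$. The bound $e\le A'R_k^{[T]}$ completes the proof. ∎

### S.1.3 Proof of Proposition 1

Fix large $K$ and $\Delta$. Every task below has $w^*=1/2$, $\Sigma^*=I$ and $\mu_2^*=-\mu_1^*=\beta^*/2$, and is initialized at its true parameters.

**(a)** Let $p=1$ and $S=[K]$. Group the tasks in pairs with equal sample sizes and coefficients $\Delta$ and $-\Delta$, so that $h=\Delta$. Fix $T$, and let the sample sizes grow with all ratios $\lambda^{[0]}/\sqrt{n_k}$ fixed. The coordinates $\hat\beta_k$ of the minimizer in (2) are unique and continuous in the inputs. By the uniform law of large numbers, the iterates therefore converge in probability to their population versions.

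In the population iteration, the two members of a pair always have equal $\hat\Sigma$ and opposite values of $\hat\mu_2-\hat\mu_1$. By symmetry and convexity, we may take $\bar\beta=0$. Thus $\hat\beta_k=0$ whenever $|\hat\mu_{k2}-\hat\mu_{k1}|\le\kappa^t\lambda^{[0]}/\sqrt{n_k}$.

If $\kappa\lambda^{[0]}\ge\Delta\sqrt{n_k}$, this happens in round 1. The posterior weights of task $k$ are then constant, so $\hat\mu_{k1}=\hat\mu_{k2}$ and $\hat\beta_k=0$ in every later round. The limiting error is at least $\Delta$ for every $T$. The limit of the right side of (3), however, tends to zero as $T\to\infty$.

The outlier term in Assumption 2(ii) is needed as well. Take equal sample sizes and $h=0$, with coefficient $\Delta$ in $S$ and coefficient $-\Delta(1-\epsilon)/\epsilon$ for $\epsilon K$ outliers. The coefficients sum to zero. If $\kappa\epsilon\lambda^{[0]}\ge\Delta\sqrt N$, the zero vector satisfies (S.7) in the first population round, and the same collapse follows.

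**(b)** Let $p=1$, $S=[K]$, $0<h\le C_5\Delta$ and $\lambda^{[0]}\asymp\sqrt N$. Tasks 1 and 2 have $n$ observations each, with coefficients $\Delta$ and $\Delta+2h$. The other tasks have $N$ observations and coefficient $\Delta$. Fix $T$, and let $n\to\infty$ and $N/n\to\infty$.

By Theorem 1, the gradients $\nabla f_k(\hat\beta_k)$ stay bounded on $\mathcal E$, whereas $\lambda^{[T]}/\sqrt n\to\infty$. So (S.7) forces $\hat\beta_1=\bar\beta=\hat\beta_2$. One of these two tasks has error at least $h$, under either labeling. The proposed bound tends to a constant times $T^2q^T$, which is below $h$ for large $T$.

**(c)** Take $K/4$ outliers, each with $N$ observations and coefficient $\beta'$. All tasks in $S$ have coefficient $\beta^*$. Of these, $K/8$ have $N$ observations and $5K/8$ have $n$. Then $h=0$, $\epsilon=1/4$, and Assumption 1(i) holds with $C_1=1/6$. Keep $\|\beta'-\beta^*\|$ at a small positive constant. Let $1\ll p\ll n\ll N$, and take $T$ large enough that the iteration error is negligible.

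Theorem 1 applies with $[K]$ in place of $S$, so on its event every $\hat\beta_k$ is consistent for its own coefficient. Since $W_{S^c}/W_S\to2$, inequality (S.10) with $(S^c,\beta')$ in place of $(S,\beta_0)$ gives $\|\bar\beta-\beta'\|\to0$. A task with $n$ observations therefore has $\hat\beta_k\ne\bar\beta$, and (S.7) gives
$$\|\hat\Sigma_k(\hat\beta_k-\tilde\beta_k)+\xi_k\|=\lambda^{[T]}/\sqrt n\ge C_\lambda\sqrt{L/n}.$$
Since $\|\xi_k\|\lesssim\sqrt{L/n}$ and $C_\lambda$ is large, $\|\hat\beta_k-\tilde\beta_k\|$ is at least of order $\sqrt{p/n}$.

If (3) held for the actual set $S$ at rounds $T-1$ and $T$, both errors would be $o(\sqrt{p/n})$. Lemma 3(ii) would then give $\|\hat\beta_k-\tilde\beta_k\|=o(\sqrt{p/n})$, a contradiction. ∎
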